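\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox,hyperref}
\tcbset{colback=white}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\RL}{\mathtt{RL}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\Lrn}{\mathsf{Lrn}}
\newcommand{\SOA}{\mathsf{SOA}}
\newcommand{\RSOA}{\mathsf{RandSOA}}
\newcommand{\Price}{\mathsf{Price}}
\newcommand{\Cube}{\mathsf{Cube}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{How Many Mistakes Can an Optimal Randomized Learner Make?}
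\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Littlestone dimension $\LD(\cH)$ is the best mistake bound that an online learner can guarantee with certainty. The randomized Littlestone dimension $\RL(\cH)$ of Filmus, Hanneke, Mehalel and Moran is the best one it can guarantee in expectation. We determine to what extent a single learner can have both guarantees.

We first show that any rule making probabilistic predictions can be sampled online, with its probabilities unchanged, so that on every sequence with expected loss $\ell$ the number of mistakes is dominated in convex order by the number of heads in $2\ell$ fair coin tosses. This is best possible for every $\ell$ and every convex function. In particular, every class has an exactly optimal randomized learner that never makes more than $\lceil 2\RL(\cH)\rceil$ mistakes.

We then find the trade-off between the two guarantees, in the worst case over classes of Littlestone dimension at most $d$. Exact optimality in expectation requires risking $2d-\Theta(\sqrt d)$ mistakes, nearly twice the deterministic bound. Below this threshold, promising never to exceed $d+s$ mistakes raises the expected mistake bound by $\frac{d}{s+1}e^{-\Theta(s^2/d)}$, up to constant factors. The upper bounds extend to the $k$-realizable setting and to prediction using expert advice.
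\end{abstract}

\section{Introduction}

Randomized algorithms often improve on deterministic ones on average, at the risk of an occasional bad run. Online classification is a good place to measure this risk, because both ends of the comparison are known exactly. Littlestone~\cite{Lit88} showed that his Standard Optimal Algorithm ($\SOA$) learns a class $\cH$ with at most $\LD(\cH)$ mistakes, and that no deterministic learner does better. Filmus, Hanneke, Mehalel and Moran~\cite{FHMM23} showed that the optimal \emph{expected} mistake bound is the randomized Littlestone dimension $\RL(\cH)$. It lies between $\LD(\cH)/2$ and $\LD(\cH)$, and is attained by their rule $\RSOA$.

Each of these guarantees can come at the expense of the other. Take the class consisting of $m$ singletons and the empty set, which has Littlestone dimension $1$. On the all-zero sequence, $\RSOA$ predicts $1$ with probabilities $2^{-m},2^{-m+1},\dots,\frac12$. With independent coins it may therefore err $m$ times, whereas $\SOA$ errs at most once.

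In the other direction, take $2^{d+1}-1$ experts, one of which is perfect. Here $\LD=d$ and $\RL<(d+1)/2$. Suppose that a learner must never make more than $d$ mistakes. When the experts split into groups of sizes $2^d$ and $2^d-1$, it has to side with the larger group. If the smaller group is right, the situation repeats with $d-1$. Such a learner makes $d$ mistakes with certainty, and gains nothing from its coins.

\begin{tcolorbox}
\begin{center}
How many mistakes must a learner risk in order to be optimal in expectation?\\
How much does it lose by refusing to take that risk?
\end{center}
\end{tcolorbox}

We answer both questions. The starting point is that a rule like $\RSOA$ prescribes only the probability of each prediction. The correlations between rounds are free. They have no effect on the expected number of mistakes, but they control the rest of its distribution.

\paragraph{Organization.} Section~\ref{sec:results} states the results and Section~\ref{sec:overview} explains the ideas behind them. Section~\ref{sec:prelim} fixes definitions. The proofs occupy Sections~\ref{sec:binomial}--\ref{sec:lower}.

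\section{Main results}\label{sec:results}

We distinguish between a \emph{forecaster}, which outputs probabilities, and a \emph{learner}, which tosses coins and outputs labels. A learner \emph{implements} a forecaster if in every round it outputs each label with the prescribed probability. We write $\M(\Lrn;S)$ for the random number of mistakes of $\Lrn$ on the sequence $S$. As in~\cite{FHMM23}, the sequence does not depend on the learner's coins.

A learner for $\cH$ is \emph{optimal} if $\E[\M(\Lrn;S)]\le\RL(\cH)$ for all realizable $S$. It has \emph{cap} $m$ if $\M(\Lrn;S)\le m$ with probability $1$ for all realizable $S$. No learner has a cap below $\LD(\cH)$.

\subsection{The Distribution of the Number of Mistakes}

For real $\ell\ge0$ let
\[
Z_\ell=\Bin\bigl(\lfloor2\ell\rfloor,\tfrac12\bigr)+\Ber\bigl(\ell-\tfrac12\lfloor2\ell\rfloor\bigr),
\]
where the summands are independent. This is the number of heads in $2\ell$ fair tosses, interpolated when $2\ell$ is not an integer. It has mean $\ell$ and never exceeds $\lceil2\ell\rceil$.

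\begin{tcolorbox}
\begin{theorem}[Main Result (i): Binomial Domination]\label{thm:binomial}
Every forecaster over a finite label set is implemented by a learner $\Lrn$ with the following property. For every input sequence $S$ and every convex $\varphi\colon\mathbb R\to\mathbb R$,
\[
\E\bigl[\varphi(\M(\Lrn;S))\bigr]\le\E\bigl[\varphi(Z_\ell)\bigr],
\]
where $\ell=\E[\M(\Lrn;S)]$ is the loss of the forecaster on $S$.
\end{theorem}
\end{tcolorbox}

The learner does not need to know $\ell$, $\varphi$ or the length of $S$.

The theorem is tight for every $\ell$ and $\varphi$. Let the forecaster predict $1$ with probability $\ell-\frac12\lfloor2\ell\rfloor$ in a first round whose label is $0$. Then let it predict $\frac12$ in $\lfloor2\ell\rfloor$ rounds whose labels are uniformly random. Its loss is always $\ell$, and the number of mistakes of any implementation is distributed exactly as $Z_\ell$.

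There are two classical ways to use a binary forecaster, exemplified by the two versions of Weighted Majority~\cite{LW94}. Predicting the likelier label gives at most $2\ell$ mistakes with certainty, and sampling gives $\ell$ mistakes in expectation. Theorem~\ref{thm:binomial} gives both at once, up to rounding $2\ell$ to an integer. Applying it to $\RSOA$ yields the following.

\begin{corollary}\label{cor:class}
Every class $\cH$ with $0<\RL(\cH)<\infty$ has an optimal learner with cap $\lceil2\RL(\cH)\rceil$. For all realizable $S$ and all $\lambda\ge0$, the same learner satisfies
\[
\Pr[\M(\Lrn;S)\ge\RL(\cH)+\lambda]\le\exp\bigl(-2\lambda^2/\lceil2\RL(\cH)\rceil\bigr).
\]
\end{corollary}

Both statements are proved in Section~\ref{sec:binomial}.

\subsection{The Cap of Optimal Learners}

When $\RL(\cH)$ is close to $\LD(\cH)/2$, the cap in Corollary~\ref{cor:class} is close to $\LD(\cH)$, so almost nothing is sacrificed. When $\RL(\cH)$ is close to $\LD(\cH)$ the cap looks wasteful: $\SOA$ is then nearly optimal in expectation, and its cap is half as large. Nevertheless, the factor $2$ is necessary.

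\begin{tcolorbox}
\begin{theorem}[Main Result (ii): Optimality Can Double the Worst Case]\label{thm:cap}
\leavevmode
\begin{enumerate}
\item For $d\ge1$, every class with $\LD(\cH)\le d$ has an optimal learner with cap $2d-\frac1{16}\sqrt d+7$.
\item For all large $d$ there is a class with $\LD(\cH)\le d$ for which the following holds. Every learner with expected mistake bound at most $\RL(\cH)+16^{-d}$ makes at least $2d-23\lceil\sqrt d\,\rceil$ mistakes, with probability at least $4^{-d}$, on some realizable sequence.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The class in the second part has $\RL(\cH)=d-\Theta(\sqrt d)$. Thus an optimal learner saves only $\Theta(\sqrt d)$ mistakes in expectation relative to the bound $d$, and to do so it must risk almost $d$ additional ones. The two parts are proved in Sections~\ref{sec:cap-upper} and~\ref{sec:cap-lower}.

\subsection{The Price of a Cap}

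Let $\M^\star_{\le m}(\cH)$ be the infimum of the expected mistake bounds of learners with cap $m$. For integers $d\ge1$ and $s\ge0$ define
\[
\Price(d,s)=\sup_{\cH\colon\LD(\cH)\le d}\bigl(\M^\star_{\le d+s}(\cH)-\RL(\cH)\bigr).
\]
By Theorem~\ref{thm:cap}, the price is zero for $s\ge d-\frac1{16}\sqrt d+7$. The next theorem covers all smaller $s$, except for a window of width $O(\sqrt d)$ below this threshold.

\begin{tcolorbox}
\begin{theorem}[Main Result (iii): The Trade-off]\label{thm:price}
There are constants $c,C>0$ such that for all large $d$ and all $0\le s<d-23\lceil\sqrt d\,\rceil$,
\[
\frac{cd}{s+1}\,e^{-Cs^2/d}\le\Price(d,s)\le\frac{6d}{s+1}\,e^{-s^2/(24d)}.
\]
The upper bound holds for all $d\ge1$ and $s\ge0$.
\end{theorem}
\end{tcolorbox}

In particular, a slack of $\Theta(1/\epsilon)$ mistakes, independent of $d$, is necessary and sufficient for coming within $\epsilon d$ of $\RL(\cH)$, for small fixed $\epsilon$ and large $d$. The upper bound is proved in Section~\ref{sec:price-upper} and the lower bound in Section~\ref{sec:price-lower}.

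\subsection{Variations}

\paragraph{The $k$-realizable setting.} Our upper bounds use $\SOA$ and $\RSOA$ only through their loss guarantees. Substituting the weighted versions from~\cite{FHMM23}, they hold for $k$-realizable sequences, with $\LD_k$ and $\RL_k$ in place of $\LD$ and $\RL$.

\paragraph{Prediction using expert advice.} Suppose that the best of $n\ge2$ experts errs at most $k$ times. Let $D$ be the mistake bound of the deterministic Binomial Weights algorithm~\cite{CFHW96}. The optimal expected mistake bound is at most $D/2+O(\sqrt D)$~\cite{FHMM23}. By Corollary~\ref{cor:class}, this optimum is attained exactly by a learner that never makes more than $D+O(\sqrt D)$ mistakes. By Theorem~\ref{thm:price}, the cap $D+s$ is compatible with $D/2+O(\sqrt D+D/(s+1))$ expected mistakes.

\paragraph{Adversaries that see the predictions.} The assumption that the sequence is independent of the coins cannot be dropped from Theorems~\ref{thm:binomial} and~\ref{thm:cap}(1). Without it, optimal learners have no uniformly bounded cap even when $\LD(\cH)=1$; see Remark~\ref{rem:adaptive}.

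\paragraph{Additional Related Work.} High-probability mistake bounds are usually obtained by sampling independently and applying a concentration inequality~\cite[Chapter~4]{CL06}. On $T$ rounds, the number of mistakes is then dominated in convex order by $\Bin(T,\ell/T)$~\cite{Hoe56}. As $T$ grows this becomes a Poisson variable, which is unbounded and has about twice the variance of $Z_\ell$ for large $\ell$.

Correlating coins while preserving marginals is the idea of dependent rounding~\cite{Sri01}. In online learning it has been used to reduce switching~\cite{KV05,GVW10}. The closest result to Theorem~\ref{thm:binomial} that we know is the online level-set rounding of Naor, Srinivasan and Wajc~\cite{NSW25}, which keeps a running sum of rounded bits within $1$ of its mean. In our problem, whether a bit or its complement enters the sum is revealed only after the bit is chosen. This makes binomial fluctuations unavoidable.

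Trade-offs between two \emph{expected} regrets were studied in~\cite{EKMW08,KP11,Koo13}. The Gaussian factor in Theorem~\ref{thm:price}, and the exponential potential that produces it, parallel those works. The factor $d/(s+1)$ comes from requiring one of the guarantees to hold with certainty. The idea of deviating from a baseline only as far as past gains allow appears in safe opponent exploitation~\cite{GS15} and conservative bandits~\cite{WSLS16}. Dinitz et al.~\cite{DILMV24} optimize expected performance under tail constraints for ski rental. We are not aware of earlier work on caps for optimal randomized learners.

\section{Technical Overview}\label{sec:overview}

\subsection{Sampling by Rank}

A learner knows how many mistakes it has made. It can also compute the distribution of this number over all outcomes of its coins, so it knows how unlucky its own run has been. It can then assign the likelier label to the unlucky runs and leave the riskier label to the lucky ones. With two labels this already gives a cap of $2\ell+1$: by Markov's inequality, the runs with more than $2\ell$ mistakes have probability at most $\frac12$, so all of them can be given the likelier label.

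Theorem~\ref{thm:binomial} requires controlling $\E[(\M-j)_+]$ for all $j$ at once. Each label and each threshold $j$ demands that a certain mass of runs with at least $j$ mistakes predict that label. We show that the demands can be met simultaneously. The key fact is that $\E[(Z_\ell-j)_+]$ is convex in $\ell$.

\subsection{Using the Deterministic Learner}

To get below $2d$, we let the unlucky runs follow a forecaster that is tilted towards $\SOA$. The tilt grows as the remaining mistake budget of $\SOA$ approaches that of $\RSOA$, and a quadratic potential shows that it saves $\Omega(\sqrt d)$ mistakes.

For smaller caps, we treat each disagreement between $\SOA$ and an optimal learner as a unit bet, available to a gambler with capital $s$. The gambler must never go into debt, yet should earn nearly as much as one who takes every bet.

\subsection{Classes with Prescribed Dimensions}

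The lower bounds need classes on which $\SOA$ and $\RSOA$ pull in opposite directions. We attach a class to each vertex of a Boolean cube, in a way that lets us compute $\RL$ exactly. A single cube embeds the gambler's problem.

For Theorem~\ref{thm:cap} we nest about $2\sqrt d$ cubes of dimension about $\sqrt d$, and follow the runs that err on every cube coordinate. If these runs keep agreeing with $\SOA$, then $\LD$ drops quickly. Before it drops too far, they reach a cube on which $\RSOA$ disagrees with $\SOA$ with probability exactly $1$, and there an optimal learner has no choice. The forecasts on the other cubes are tuned so that each mistake uses up only about $\frac12$ of $\RL$ on average.

\section{Background and Basic Definitions}\label{sec:prelim}

\paragraph{Forecasters and learners.} Let $\cX$ be a domain and $\cY$ a finite label set. Outside Section~\ref{sec:binomial} we take $\cY=\{0,1\}$. An input sequence is $S=(x_1,y_1),\dots,(x_T,y_T)$.

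A forecaster maps the first $t-1$ examples and $x_t$ to a distribution $p_t$ on $\cY$. Its \emph{loss} on $S$ is $\sum_t(1-p_t(y_t))$. For binary labels we identify $p_t$ with $p_t(1)$, so the loss in round $t$ is $|y_t-p_t|$.

A learner maps the same data, together with a random seed shared by all rounds, to a label $\hat y_t$. It implements the forecaster if $\Pr[\hat y_t=y]=p_t(y)$ for all $S,t,y$. Its \emph{expected mistake bound} for $\cH$ is the supremum of $\E[\M(\Lrn;S)]$ over sequences $S$ that are \emph{realizable}, that is, consistent with some $h\in\cH$.

All classes are non-empty. The \emph{version space} $\cH_S$ consists of the hypotheses consistent with $S$. We write $V_{x\to y}=\{h\in V:h(x)=y\}$.

\paragraph{The two dimensions.} Consider a finite full binary tree whose internal nodes carry instances and whose left and right edges carry the labels $0$ and $1$. It is \emph{shattered} by $\cH$ if each branch spells a realizable sequence. The dimension $\LD(\cH)$ is the largest depth of a complete shattered tree. The dimension $\RL(\cH)$ is half the supremum, over shattered trees, of the expected length of a branch chosen by fair coin tosses. Instances on which all hypotheses agree affect neither dimension.

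\begin{theorem}[\cite{Lit88,FHMM23}]\label{thm:known}
On every realizable sequence, the deterministic learner $\SOA$ makes at most $\LD(\cH)$ mistakes and the forecaster $\RSOA$ has loss at most $\RL(\cH)$. Both bounds are optimal, and $\RL(\cH)\le\LD(\cH)$.
\end{theorem}

The lower bound arguments behind this theorem can be started after any prefix.

\begin{lemma}\label{lem:continue}
Let $S$ be realizable. If $\Lrn$ has cap $m$, then $\M(\Lrn;S)\le m-\LD(\cH_S)$ almost surely. If $\Lrn$ has expected mistake bound at most $R$, then $\E[\M(\Lrn;S)]\le R-\RL(\cH_S)$.
\end{lemma}

\begin{proof}
Take a complete tree of depth $\LD(\cH_S)$ shattered by $\cH_S$. Almost every seed respects the cap on all of the finitely many extensions of $S$ by a branch. For every seed there is a branch on which every prediction is wrong. This proves the first claim.

For the second, extend $S$ by a random branch of an arbitrary tree shattered by $\cH_S$. Each additional round is a mistake with conditional probability $\frac12$. Now take the supremum over trees.
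\end{proof}

\section{Binomial Domination}\label{sec:binomial}

\subsection{The Binomial Family}

For $\ell\ge0$ and $j\in\mathbb Z$ let
\[
\pi_\ell(j)=\E[(Z_\ell-j)_+],\qquad G_\ell(j)=\Pr\bigl[\Bin(\lfloor2\ell\rfloor,\tfrac12)\ge j\bigr].
\]
Note that $G_\ell(j)$ is non-decreasing in $\ell$ and non-increasing in $j$. We repeatedly use the identity $(m-j+1)_+-(m-j)_+=\mathbf 1[m\ge j]$ for integers $m,j$.

\begin{lemma}\label{lem:family}
Fix $\ell\ge0$, and let $I_j(q)=\int_\ell^{\ell+q}G_u(j)\,du$ for $q\ge0$. Then $I_j$ is convex, $I_j(0)=0$, and
\[
\pi_{\ell+q}(j)-\pi_\ell(j)=I_j(q),\qquad \pi_\ell(j-1)-\pi_\ell(j)=\Pr[Z_\ell\ge j]=2I_j(\tfrac12).
\]
\end{lemma}

\begin{proof}
Convexity holds because the integrand is non-decreasing. For an integer $n\ge0$ and $u\in[\frac n2,\frac{n+1}2]$, the variable $Z_u$ is distributed as $\Bin(n,\frac12)+\Ber(u-\frac n2)$. Hence $\pi_u(j)=\pi_{n/2}(j)+(u-\frac n2)G_{n/2}(j)$, which gives the first identity.

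Write $2\ell=n+\theta$ with $0\le\theta<1$. Then $Z_\ell$ is the mixture of $\Bin(n,\frac12)$ and $\Bin(n+1,\frac12)$ with weights $1-\theta$ and $\theta$. This gives the second identity.
\end{proof}

\subsection{A Single Round}

Call a bounded, non-negative, integer-valued random variable $M$ \emph{$\ell$-dominated} if $\E[M]=\ell$ and $\E[(M-j)_+]\le\pi_\ell(j)$ for all $j\in\mathbb Z$. For $j\le0$ the inequality is automatic, since both sides equal $\ell-j$.

Suppose that the current number of mistakes $M$ is $\ell$-dominated and that the forecast is $p$. If the learner predicts $\hat y$ and the true label is $y$, then the new count $M'=M+\mathbf 1[\hat y\ne y]$ satisfies
\begin{equation}\label{eq:update}
\E[(M'-j)_+]=\E[(M-j+1)_+]-\Pr[M\ge j,\ \hat y=y].
\end{equation}
We want $M'$ to be $(\ell+1-p(y))$-dominated. So for $j\ge0$, the last probability should be at least the \emph{demand}
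\[
D_y(j)=\E[(M-j+1)_+]-\pi_{\ell+1-p(y)}(j).
\]
We have $D_y(0)=p(y)$, and $D_y(j)=0$ for large $j$. Define
\[
F_y(j)=\max_{i\ge j}D_y(i),\qquad F(j)=\sum_{y\in\cY}F_y(j).
\]
These functions are non-negative, non-increasing and eventually zero. The main step is to show that there is enough mass to meet all demands.

\begin{lemma}\label{lem:supply}
For every $j\ge0$ we have $F(j)\le\Pr[M\ge j]$.
\end{lemma}

\begin{proof}
Let $e(i)=\pi_\ell(i)-\E[(M-i)_+]\ge0$. By Lemma~\ref{lem:family},
\begin{align}
D_y(i)&=2I_i(\tfrac12)-I_i(1-p(y))-e(i-1),\label{eq:demand}\\
\Pr[M\ge i]&=2I_i(\tfrac12)-e(i-1)+e(i).\label{eq:supply}
\end{align}
Define
\[
f_y(i)=\begin{cases}I_i(p(y))&\text{if }p(y)\le\frac12,\\ 2I_i(\frac12)-I_i(1-p(y))&\text{if }p(y)>\frac12.\end{cases}
\]
These functions have three properties.
\begin{enumerate}
\item[(a)] $D_y(i)\le f_y(i)-e(i-1)$. This follows from~\eqref{eq:demand}, since convexity gives $2I_i(\frac12)\le I_i(p(y))+I_i(1-p(y))$.
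\item[(b)] $f_y(i)$ is non-increasing in $i$. In the first case it is an integral of $G_u(i)$. In the second it is a sum of two such integrals, namely $I_i(\frac12)+\int_{\ell+1-p(y)}^{\ell+1/2}G_u(i)\,du$.
\item[(c)] $\sum_yf_y(i)\le2I_i(\frac12)$. If all $p(y)\le\frac12$, sum the convexity bounds $I_i(p(y))\le2p(y)I_i(\frac12)$. If $p(y^\star)>\frac12$, use that a convex function vanishing at $0$ is superadditive, so that $\sum_{y\ne y^\star}I_i(p(y))\le I_i(1-p(y^\star))$.
\end{enumerate}
Choose $i_y\ge j$ with $F_y(j)=D_y(i_y)$, and let $i=\min_yi_y$. Apply (a), and discard all the terms $-e(i_y-1)$ except for one with $i_y=i$. Then (b), (c) and~\eqref{eq:supply} give
\[
F(j)\le\sum_yf_y(i_y)-e(i-1)\le2I_i(\tfrac12)-e(i-1)\le\Pr[M\ge i]\le\Pr[M\ge j].\qedhere
\]
\end{proof}

Since $F_y(0)\ge p(y)$ for all $y$ and $F(0)\le1$, we conclude that $F_y(0)=p(y)$ and $F(0)=1$.

\subsection{Proof of Theorem~\ref{thm:binomial}}

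The learner acts as follows in each round.

\begin{tcolorbox}
\begin{center}\textsc{Binomial Sampler}\end{center}
\textbf{Maintain:} the loss $\ell$ of the forecaster, the law of the number of mistakes $M$ on the examples seen so far, and the value $m$ of $M$ in the present run.
\begin{enumerate}
\item Receive the forecast $p$, and compute the functions $F_y$ and $F$.
\item Draw $U$ uniformly from the interval $\bigl(\Pr[M\ge m+1],\ \Pr[M\ge m]\bigr]$.
\item Let $J=\max\{j\ge0:F(j)\ge U\}$.
\item Predict $y$ with probability $\dfrac{F_y(J)-F_y(J+1)}{F(J)-F(J+1)}$.
\end{enumerate}
\end{tcolorbox}

The law of $M$ is determined by the examples seen so far, so the learner can maintain it.

\begin{proof}[Proof of Theorem~\ref{thm:binomial}]
We show by induction that $M$ is always $\ell$-dominated. Initially $M=\ell=0$.

In each round, $U$ is unconditionally uniform on $(0,1]$. Hence $\Pr[J=j]=F(j)-F(j+1)$, and therefore
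\[
\Pr[J\ge j,\ \hat y=y]=F_y(j).
\]
Taking $j=0$ shows that the learner implements the forecaster. By Lemma~\ref{lem:supply} we have $F(m+1)\le\Pr[M\ge m+1]<U$, so $J\le M$. Thus
\[
\Pr[M\ge j,\ \hat y=y]\ge F_y(j)\ge D_y(j).
\]
By~\eqref{eq:update}, whichever label $y$ is revealed, $M'$ is $(\ell+1-p(y))$-dominated. This completes the induction.

On the non-negative integers, a convex $\varphi$ is an affine function plus $\sum_{j\ge1}c_j(m-j)_+$, where $c_j=\varphi(j+1)-2\varphi(j)+\varphi(j-1)\ge0$. Hence $\E[\varphi(M)]\le\E[\varphi(Z_\ell)]$ for every $\ell$-dominated $M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
Implement $\RSOA$ as above, and let $r=\RL(\cH)$. By Lemma~\ref{lem:family}, $\Pr[Z_\ell\ge j]$ is non-decreasing in $\ell$. So on realizable sequences, $\E[\varphi(\M(\Lrn;S))]\le\E[\varphi(Z_r)]$ for all non-decreasing convex $\varphi$. The choice $\varphi(m)=(m-\lceil2r\rceil)_+$ gives the cap. Exponential $\varphi$ and Hoeffding's lemma give the tail bound, since $Z_r$ is a sum of $\lceil2r\rceil$ independent bits.
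\end{proof}

\section{Learners with Small Caps}\label{sec:upper}

Throughout this section, $r=\RL(\cH)\le\LD(\cH)\le d$ and $d\ge1$.

\subsection{Proof of Theorem~\ref{thm:cap}(1)}\label{sec:cap-upper}

The following lemma implements one forecaster while taking its cap from another.

\begin{lemma}\label{lem:guard}
Let $p_t$ and $\tilde p_t$ be the predictions of two forecasters, and suppose that $|y-\tilde p_t|\ge\frac34|y-p_t|$ always holds for both labels $y$. Let
\[
\theta_t=\sum_{i\le t}\min\{1,\,2|y_i-\tilde p_i|\}.
\]
Then the first forecaster has an implementation whose number of mistakes $M_t$ in the first $t$ rounds satisfies $M_t\le\theta_t+6$ almost surely.
\end{lemma}

\begin{proof}
We maintain two invariants, both true at $t=0$:
\[
M_t\le\theta_t+6\qquad\text{and}\qquad\E\bigl[e^{(M_t-\theta_t)/2}\bigr]\le1.
\]
In round $t$, let $B$ be the event $M_{t-1}>\theta_{t-1}+5$. By Markov's inequality, $\Pr[B]\le e^{-5/2}<\frac19$. Choose a label $y^\star$ with $|y^\star-\tilde p_t|\le\frac12$, and let $q=|y^\star-p_t|\le\frac23$. On $B$, predict $y^\star$. Outside $B$, use a fresh coin to predict $1-y^\star$ with probability $q/(1-\Pr[B])\le\frac98q<1$. This implements $p_t$.

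Let $\tilde q=|y_t-\tilde p_t|$. If $\tilde q\ge\frac12$ then $\theta_t=\theta_{t-1}+1$, and both invariants persist. Otherwise $y_t=y^\star$. No mistake is made on $B$, so the first invariant persists. Given the past, a mistake has probability at most $\frac98q\le\frac32\tilde q$. The expectation in the second invariant is therefore multiplied by at most
\[
\bigl(1+\tfrac32(e^{1/2}-1)\tilde q\bigr)e^{-\tilde q}\le(1+\tilde q)e^{-\tilde q}\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}(1)]
Run $\RSOA$ and $\SOA$ in parallel. Denote their predictions by $p_t$ and $b_t$, and their cumulative losses by $\ell_t\le r$ and $k_t\le d$. The difference between their remaining budgets is
\[
u_t=(d-k_t)-(r-\ell_t).
\]
Thus $u_0=d-r\ge0$ and $\ell_t+u_0=k_t+u_t$. Set
\[
w=\frac{\sqrt d}4,\qquad\gamma=\frac1{64w},\qquad\Phi(u)=\frac u4-\frac{u^2}{8w}=\frac w8-\frac{(u-w)^2}{8w}.
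\]
Note that $w\ge\frac14$, $\gamma\le\frac1{16}$, and $\gamma d=w/4=\sqrt d/16$.

\paragraph{The learner.} Let $\tau\ge0$ be the first time at which $u_\tau\notin(0,w]$, if there is one. It depends only on the input. In rounds $t\le\tau$, apply Lemma~\ref{lem:guard} with
\[
\tilde p_t=(1-\kappa_t)p_t+\kappa_tb_t,\qquad\kappa_t=\Phi'(u_{t-1})\in[0,\tfrac14].
\]
If $u_\tau>w$, continue after time $\tau$ with $\tilde p_t=p_t$. If $u_\tau\le0$, follow $\SOA$ after time $\tau$.

If the learner switches to $\SOA$, its expected number of mistakes is at most $\ell_\tau+d-k_\tau=r+u_\tau\le r$. Otherwise it implements $\RSOA$ throughout. Hence it is optimal.

\paragraph{The potential.} Consider a round $t\le\tau$. Let $q$, $\tilde q$ and $m\in\{0,1\}$ be the losses of $p_t$, $\tilde p_t$ and $b_t$. Let $\delta=u_t-u_{t-1}=q-m$ and $\Delta\Phi=\Phi(u_t)-\Phi(u_{t-1})$. Then $\tilde q=q-\kappa_t\delta$ and $\Delta\Phi=\kappa_t\delta-\delta^2/(8w)$, so
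\[
2\tilde q=2q-2\Delta\Phi-\delta^2/(4w).
\]
We claim that $\min\{1,2\tilde q\}\le2q-2\Delta\Phi-\gamma m$. This is immediate if $m=0$ or $|\delta|\ge\frac14$. In the remaining case $\tilde q\ge q>\frac34$, so $\min\{1,2\tilde q\}\le2\tilde q-\frac12$, and the claim again follows. Summing, and using $\Phi(u_0)\le u_0/4$, we get
\begin{equation}\label{eq:theta}
\theta_t\le2\ell_t+u_0/2-2\Phi(u_t)-\gamma k_t\qquad(t\le\tau).
\end{equation}

\paragraph{The cap.} Let $T$ be the length of the input. There are three cases.
\begin{itemize}
\item $u_t\in(0,w]$ for all $t\le T$. Then $2\Phi(u_T)\ge u_T/4\ge\gamma u_T$. By~\eqref{eq:theta},
\[
\theta_T\le2(\ell_T+u_0)-\gamma(u_T+k_T)=(2-\gamma)(\ell_T+u_0)\le(2-\gamma)d.
\]
\item $u_\tau\le0$. Then $u_\tau\in[-1,0]$, and $\Phi(u)\ge u$ on this interval. By~\eqref{eq:theta},
\[
\theta_\tau\le2(k_\tau+u_\tau)-2u_\tau-\gamma k_\tau=(2-\gamma)k_\tau.
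\]
At most $d-k_\tau$ mistakes follow, so the total is at most $(2-\gamma)d+6$.
\item $u_\tau>w$. If $\tau=0$ then $\theta_T\le2r\le2d-2w$. Otherwise $u_\tau\le w+1$, so $2\Phi(u_\tau)\ge w/4-1$. After time $\tau$, the increments of $\theta$ are at most twice those of $\ell$. Hence
\[
\theta_T\le2r+u_0/2-w/4+1\le2d-w/4+1.
\]
\end{itemize}
In every case the learner makes at most $2d-\sqrt d/16+7$ mistakes.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:price}}\label{sec:price-upper}

Consider the following game. A fixed sequence of at most $N$ signs $\sigma_t\in\{\pm1\}$ is revealed one at a time. Before each sign, a gambler either bets or passes. Let $W$ be the sum of the signs on which the gambler bet, and $R$ the sum of the remaining signs.

\begin{lemma}\label{lem:bet}
For all integers $N\ge1$ and $s\ge0$ there is a randomized gambler such that, on every sequence, $W\ge-s$ with certainty and
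\[
\E[R]\le\frac{2N}{s+1}\,e^{-s^2/(8N)}.
\]
\end{lemma}

\begin{proof}
Let $x=W+s+1$, and let $n$ be $N$ minus the number of signs revealed so far. Put $x_0=\lceil(s+1)/2\rceil$ and $\eta=(s+1-x_0)/N\ge s/(2N)$. We use two potentials:
\[
\psi_1(x,n)=\frac N{x_0}\,e^{-\eta(x-x_0)}(\cosh\eta)^n,\qquad\psi_2(x,n)=\frac nx.
\]
The first is in force until $x$ first equals $x_0$, and the second from then on. The switch does not increase the potential, since $\psi_2(x_0,n)\le\psi_1(x_0,n)$. For each potential $\psi$ and each $n\ge1$, we find a betting probability $\beta$ such that, for both signs $\sigma$,
\begin{equation}\label{eq:bet}
(1-\beta)\bigl(\sigma+\psi(x,n-1)\bigr)+\beta\,\psi(x+\sigma,n-1)\le\psi(x,n).
\end{equation}

For $\psi_1$, write $g=\psi_1(x,n-1)$ and take $\beta=1/(1+g\sinh\eta)$. Since $e^{-\eta\sigma}=\cosh\eta-\sigma\sinh\eta$, the left side of~\eqref{eq:bet} equals $g+\beta g(\cosh\eta-1)$. This is at most $g\cosh\eta=\psi_1(x,n)$.

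For $\psi_2$, take
\[
\beta=\frac{x^2-1}{x(x+1)+n-1}\in[0,1].
\]
At $x=1$ the gambler passes, so $x$ stays positive, and~\eqref{eq:bet} reads $\sigma+n-1\le n$. For $x\ge2$, the left side of~\eqref{eq:bet} is
\begin{align*}
1+\frac{n-1}x-\frac{x-1}x&=\frac nx&&\text{if }\sigma=1,\\
-1+\frac{n-1}x+\frac{x+1}x\cdot\frac{x(x-1)+n-1}{x(x+1)+n-1}&\le\frac nx&&\text{if }\sigma=-1.
\end{align*}

So $W\ge-s$ always, and $R$ plus the current potential is a supermartingale. The potentials are non-negative, and $\cosh\eta\le e^{\eta^2/2}$. Therefore
\[
\E[R]\le\psi_1(s+1,N)\le\frac N{x_0}\,e^{-\eta^2N/2}\le\frac{2N}{s+1}\,e^{-s^2/(8N)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:price}]
If $r=0$ then $\SOA$ makes no mistakes. Otherwise, simulate $\SOA$ and the learner $\Lrn$ of Corollary~\ref{cor:class}, which has cap $2d$. Whenever they disagree, one of them errs, so almost surely they disagree at most $N=3d$ times.

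When they agree, output the common prediction. When they disagree, consult the gambler of Lemma~\ref{lem:bet}, run with independent coins. Follow $\Lrn$ if the gambler bets and $\SOA$ if it passes, and report the sign $+1$ exactly when $\Lrn$ is right. The number of mistakes is
\[
\M(\SOA;S)-W=\M(\Lrn;S)+R.
\]
The first expression is at most $d+s$. Given the seed of $\Lrn$, the signs form a fixed sequence. So the second expression has expectation at most $r+\frac{6d}{s+1}e^{-s^2/(24d)}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Classes with Prescribed Dimensions}

The \emph{product} of two classes on disjoint domains consists of all unions of a hypothesis from each. Both $\LD$ and $\RL$ add under products (see also~\cite{DR26}). For the upper bound, run the two optimal rules side by side. For the lower bound, attach a tree for the second class to each leaf of a tree for the first.

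For $1\le m\le\infty$, let $\cS_m$ consist of the singletons and the empty set on $m$ points. A label $1$ identifies the hypothesis, so the internal nodes of a shattered tree form a path with at most $m$ nodes. Every finite such length occurs. Hence $\LD(\cS_m)=1$ and $\RL(\cS_m)=1-2^{-m}$.

\begin{remark}\label{rem:adaptive}
Suppose that the adversary sees past predictions, and consider the all-zero sequence for a finite $\cS_m$. Take the first round in which the learner's \emph{conditional} probability of predicting $1$ can differ from that of $\RSOA$. The adversary can choose the label favored by the discrepancy and then follow a random branch of the remaining path. This forces more than $\RL(\cS_m)$ expected mistakes. An optimal learner must therefore use independent coins on this sequence, and it errs $m$ times with positive probability.
\end{remark}

\begin{lemma}\label{lem:gadget}
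Let $b\ge1$ be an integer, and let $r\in2^{-b}\mathbb Z$ satisfy $r\ge b$. Then some class has $\RL=r$ and $\LD=\lceil r\rceil$.
\end{lemma}

\begin{proof}
Write $\lceil r\rceil-r=\sum_{m\in I}2^{-m}$ with $I\subseteq\{1,\dots,b\}$. Take the product of the classes $\cS_m$ for $m\in I$ and of $\lceil r\rceil-|I|$ copies of $\cS_\infty$.
\end{proof}

\begin{definition}
For each $a\in\{0,1\}^n$, let $\cG_a$ be a class of finite Littlestone dimension on a domain $\cX_a$. The class $\Cube[\cG_a]$ has three kinds of instances:
\begin{itemize}
\item \emph{coordinates} $1,\dots,n$;
\item \emph{keys} $(a,i)$, where $a\in\{0,1\}^n$ and $i\ge1$ is an integer;
\item triples $(a,i,x)$, where $(a,i)$ is a key and $x\in\cX_a$.
\end{itemize}
It has one hypothesis $h_{a,i,g}$ for each key $(a,i)$ and each $g\in\cG_a$. This hypothesis labels the coordinates according to $a$, labels $(a,i)$ by $1$, labels $(a,i,x)$ by $g(x)$, and labels everything else by $0$.
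\end{definition}

Let $|a|$ be the number of ones in $a$. Call an instance $x$ \emph{tight} for a class $V$ if $V_{x\to0}$ and $V_{x\to1}$ are non-empty and
\[
\RL(V)=\tfrac12\bigl(1+\RL(V_{x\to0})+\RL(V_{x\to1})\bigr).
\]

\begin{lemma}\label{lem:cube}
Let $\cH=\Cube[\cG_a]$. Suppose that $\rho(a)=\RL(\cG_a)$ changes by at most $1$ when one bit of $a$ is flipped. For a partial assignment $\alpha$ to the coordinates, let $\cH_\alpha$ be its version space and $f(\alpha)$ the number of free coordinates. Then:
\begin{enumerate}
\item $\LD(\cH)\le1+\max_a(|a|+\LD(\cG_a))$, and $\LD(\cH_a)\ge1+\LD(\cG_a)$ for every full assignment $a$.
\item $\RL(\cH_\alpha)=1+f(\alpha)/2+\E[\rho(a)]$, where $a$ is a uniformly random completion of $\alpha$.
\item Every free coordinate is tight for $\cH_\alpha$, and the key $(a,1)$ is tight for $\cH_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both upper bounds use the same scheme. Answer coordinates with known labels correctly. Predict $0$ on keys and triples until one of them has label $1$. This single mistake reveals the key $(a,i)$ of the target, after which it only remains to learn $\cG_a$. The scheme is completed by a rule for coordinates whose labels are not yet known.

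(1) Predicting $0$ on such coordinates costs at most $|a|$, which gives the upper bound. For the lower bound, both labels of $(a,1)$ leave a subclass of $\cH_a$ containing a copy of $\cG_a$.

(2) Let $Q(\alpha)=f(\alpha)/2+\E[\rho(a)]$, and let $\alpha0,\alpha1$ be the extensions of $\alpha$ to a free coordinate. Then $Q(\alpha)=\frac12(1+Q(\alpha0)+Q(\alpha1))$ and $|Q(\alpha0)-Q(\alpha1)|\le1$. On this coordinate, forecast $\frac12(1+Q(\alpha1)-Q(\alpha0))\in[0,1]$. For either label, the loss equals the decrease in $Q$. In particular, $Q$ never increases when an assignment is extended. So if the target has pattern $a$, the total loss on coordinates is at most $Q(\alpha)-\rho(a)$. The other instances cost at most $1+\rho(a)$. Thus $\RL(\cH_\alpha)\le1+Q(\alpha)$.

For the reverse inequality, build a tree that first queries all free coordinates. It then queries the keys $(a,1),\dots,(a,m)$ until a label $1$ appears, and continues from there with a nearly optimal tree for the revealed copy of $\cG_a$. As $m$ grows and these trees improve, the expected branch length tends to $f(\alpha)+2+2\E[\rho(a)]$.

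(3) For coordinates this follows from (2). For the key $(a,1)$, the label $1$ leaves a copy of $\cG_a$ and the label $0$ leaves a copy of $\cH_a$. Their dimensions are $\rho(a)$ and $1+\rho(a)$.
\end{proof}

Along tight instances, a nearly optimal learner has very little freedom.

\begin{lemma}\label{lem:forced}
Let $\Lrn$ have expected mistake bound at most $\RL(\cH)+\epsilon$. Let $S$ be a realizable sequence of length $t$ in which each instance is tight for the version space preceding it. Suppose that $V=\cH_S$ and $x$ satisfy $V_{x\to1}\ne\emptyset$ and $\RL(V_{x\to1})=\RL(V)$. Then after $S$, the learner predicts $0$ on $x$ with probability at most $2^t\epsilon$.
\end{lemma}

\begin{proof}
For realizable $S'$ let
\[
\Delta(S')=\RL(\cH)+\epsilon-\E[\M(\Lrn;S')]-\RL(\cH_{S'}).
\]
This is non-negative by Lemma~\ref{lem:continue}, and equals $\epsilon$ on the empty sequence. The probabilities of a mistake under the two labels of an instance sum to $1$. So for a tight instance, $\Delta(S')$ is the average of $\Delta$ over the two extensions of $S'$, and each of them has value at most $2\Delta(S')$. Hence $\Delta(S)\le2^t\epsilon$. Appending $(x,1)$ to $S$ decreases $\Delta$ by exactly the probability of predicting $0$.
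\end{proof}

\subsection{Proof of Theorem~\ref{thm:cap}(2)}\label{sec:cap-lower}

Let $d$ be large, and set
\[
n=\lceil\sqrt d\,\rceil,\qquad q=\left\lfloor\frac{2(d-5n)}{n+6}\right\rfloor,\qquad r_0=d-q-3n.
\]
Then $q(n+1)\le2d$. Since $d/n\le n$, we also have
\begin{equation}\label{eq:qn}
qn\ge2(d-5n)(1-6/n)-n\ge2d-23n.
\end{equation}

\paragraph{A potential.} Define
\[
\tilde\psi(v)=\begin{cases}v/2&v\le0,\\ v/2-v^2/(4n)&0\le v\le n,\\ n/4&v\ge n,\end{cases}
\qquad\text{and}\qquad\psi(v)=\tfrac12\lfloor2\tilde\psi(v)\rfloor\quad(v\in\mathbb Z).
\]
Thus $0\le\psi(v+1)-\psi(v)\le\frac12$ and $\psi(v)\le n/4$ for all $v$, and $\psi(v)=v/2$ for $v\le0$.

Let $\bar\psi(v)=\E[\psi(v+n-2|a|)]$ for uniform $a\in\{0,1\}^n$. The increment $n-2|a|$ has mean $0$ and variance $n$, and $\tilde\psi'$ is $\frac1{2n}$-Lipschitz. So averaging changes $\tilde\psi$ by at most $\frac14$. Allowing for the rounding,
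\begin{equation}\label{eq:smooth}
|\bar\psi(v)-\psi(v)|\le1.
\end{equation}

\paragraph{Histories.} For a tuple $z=(a^1,\dots,a^i)$ of strings in $\{0,1\}^n$, let $i(z)=i$, let $|z|$ be its total number of ones, and let $v(z)=in-2|z|$. Call $z$ \emph{terminal} if $i(z)=q$ or $v(z)\le-2n$. A \emph{history} is a tuple none of whose proper prefixes is terminal. Every history has $v(z)\ge-3n$.

Define $r(\emptyset)=r_0$. For a non-terminal history $z$ and $a\in\{0,1\}^n$, define
\begin{equation}\label{eq:r}
r(za)=r(z)-\frac n2-1-\psi(v(za))+\bar\psi(v(z)).
\end{equation}
All these numbers lie in $2^{-(n+1)}\mathbb Z$.

\begin{lemma}\label{lem:range}
Every history satisfies $n+1\le r(z)\le d-q-|z|$.
\end{lemma}

\begin{proof}
Write $i=i(z)$ and $v=v(z)$. By~\eqref{eq:smooth} and~\eqref{eq:r}, appending a string decreases $r+\psi(v)$ by an amount between $n/2$ and $n/2+2$. Hence
\[
r_0-i(n/2+2)\le r(z)+\psi(v)\le r_0-in/2.
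\]
Since $\psi\le n/4$ and $i\le q$, the left inequality gives
\[
r(z)\ge d-q(n+6)/2-13n/4\ge7n/4\ge n+1.
\]
The function $\psi(v)+v/2$ is increasing and equals $-3n$ at $v=-3n$, so $-\psi(v)\le3n+v/2$. The right inequality then gives $r(z)\le d-q-(in-v)/2=d-q-|z|$.
\end{proof}

\paragraph{The class.} For a terminal history $z$, let $\cH^z$ be the class of Lemma~\ref{lem:gadget} with $b=n+1$ and $r=r(z)$. For any other history, let $\cH^z=\Cube[\cH^{za}]$. We claim that
\[
\RL(\cH^z)=r(z)\qquad\text{and}\qquad\LD(\cH^z)\le d-i(z)-|z|.
\]
For terminal $z$ this follows from Lemma~\ref{lem:range}. For other $z$ it follows by backward induction from Lemma~\ref{lem:cube}. Indeed, flipping a bit of $a$ changes $v(za)$ by $2$, and hence $r(za)$ by at most $1$, and~\eqref{eq:r} gives $1+n/2+\E_a[r(za)]=r(z)$.

Let $\cH=\cH^\emptyset$. Then $\LD(\cH)\le d$ and $\RL(\cH)=r_0$.

\paragraph{The sequence.} Let $\Lrn$ have expected mistake bound at most $r_0+16^{-d}$. We build a sequence in $q$ blocks. At the start of a block, the version space is a copy of $\cH^z$ for a non-terminal history $z$. We present its $n$ coordinates, with labels $a$ chosen as described below, and then the key $(a,1)$ with label $1$. The version space becomes a copy of $\cH^{za}$. By Lemma~\ref{lem:cube}, every instance presented is tight. There are $q(n+1)\le2d$ rounds in total.

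Let $E_t$ be the event that $\Lrn$ errs on every coordinate among the first $t$ rounds. We maintain $\Pr[E_t]\ge2^{-t}$. A round presenting a key leaves the event unchanged. Suppose that round $t+1\le2d$ presents a coordinate.
\begin{itemize}
\item If $v(z)>-n$, choose a label on which $\Lrn$ errs with probability at least $\frac12$, conditioned on $E_t$.
\item If $v(z)\le-n$, choose the label $0$. In this case $v(za)\le0$ for all $a$, so by~\eqref{eq:r}, $r(za)-|a|$ does not depend on $a$. By Lemma~\ref{lem:cube}(2), the label $1$ would leave $\RL$ of the version space unchanged. Lemma~\ref{lem:forced} therefore gives
\[
\Pr[E_{t+1}]\ge2^{-t}-2^t16^{-d}\ge2^{-t-1}.
\]
\end{itemize}
These choices depend on the distribution of the seed but not on its value, so they define a fixed sequence.

A block of the first kind ends with $v>-2n$, and a block of the second kind increases $v$ by $n$. So no terminal history is reached before all $q$ blocks have been played. With probability at least $2^{-2d}$, the learner errs on all $qn$ coordinates. Together with~\eqref{eq:qn}, this proves Theorem~\ref{thm:cap}(2).\qed

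\subsection{Proof of the Lower Bound in Theorem~\ref{thm:price}}\label{sec:price-lower}

Suppose first that $d/10<s<d-23\lceil\sqrt d\,\rceil$. Theorem~\ref{thm:cap}(2) gives $\Price(d,s)\ge16^{-d}$. This suffices, because $d/(s+1)\le10$ and $s^2/d\ge d/100$. From now on assume that $s\le d/10$.

\paragraph{The class.} Let $n=\lfloor(d-1)/4\rfloor$. For $a\in\{0,1\}^n$, let $\cG_a$ be the product of $4(n-|a|)$ copies of $\cS_1$ and $3|a|+d-1-4n$ copies of $\cS_\infty$. Then
\[
\LD(\cG_a)=d-1-|a|,\qquad\RL(\cG_a)=d-1-2n+|a|.
\]
By Lemma~\ref{lem:cube}, the class $\cH=\Cube[\cG_a]$ satisfies
\[
\LD(\cH)\le d,\qquad\RL(\cH)=d-n,\qquad\LD(\cH_a)\ge d-|a|,\qquad\RL(\cH_a)=d-2n+|a|.
\]
Let $\Lrn$ have cap $d+s$ and expected mistake bound $\RL(\cH)+\epsilon$. Present the coordinates in order with labels $a$, and let $M(a)$ be the number of mistakes. Lemma~\ref{lem:continue} gives
\[
M(a)\le|a|+s\ \text{ almost surely},\qquad\E[M(a)]\le n-|a|+\epsilon.
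\]

\paragraph{Reduction to betting.} Put $\sigma_t=2a_t-1$, regard the prediction $\hat y_t=1$ as a bet, and let $W_t=\sum_{i\le t}\hat y_i\sigma_i$. Then $W_n=|a|-M(a)\ge-s$ almost surely. The same bound holds for every $W_t$, because continuing a prefix with labels $0$ cannot increase $W$. The bound on $\E[M(a)]$ becomes
\[
\E\Bigl[\sum_{t\le n}(1-\hat y_t)\sigma_t\Bigr]\le\epsilon\qquad\text{for every }a.
\]

Let $\lambda=s+1$, $\mu=1/(2\lambda)$ and $m=\min\{\lambda^2,\lfloor n/2\rfloor\}$. For large $d$ we have $\lambda\le m$. Draw the signs independently with mean $\mu$, and let $K$ be the number of bets. Averaging the last inequality gives $\epsilon\ge\mu\,\E[n-K]$.

We may generate the signs from two independent streams, reading the next entry of the stream $\xi_1,\xi_2,\dots$ when the learner bets and of the other stream when it does not. Let $A$ be the event $\xi_1+\dots+\xi_m\le-\lambda$. On $A$, an $m$-th bet would bring $W$ below $-s$, so almost surely $K<m\le n/2$. Hence
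\begin{equation}\label{eq:ruin}
\epsilon\ge\frac n{4\lambda}\Pr\nolimits_\mu[A].
\end{equation}

\paragraph{The probability of ruin.} For fair signs, the standard lower bound on binomial tails gives $\Pr_0[A]\ge c_0e^{-C_0\lambda^2/m}$ whenever $1\le\lambda\le m$, with absolute constants $c_0,C_0>0$. The Cauchy--Schwarz inequality, applied to the likelihood ratio of the $m$ signs, gives
\[
\Pr\nolimits_0[A]^2\le(1-\mu^2)^{-m}\Pr\nolimits_\mu[A]\le\tfrac43\Pr\nolimits_\mu[A],
\]
where we used $m\mu^2\le\frac14$. Finally, $\lambda^2/m=O(1+s^2/d)$ and $n=\Omega(d)$. Substituting in~\eqref{eq:ruin} yields $\epsilon\ge\frac{cd}{s+1}e^{-Cs^2/d}$.\qed

\section{Open Questions}

\paragraph{A dimension for capped learning.} Theorems~\ref{thm:cap} and~\ref{thm:price} concern the worst class of a given dimension. Is there a description of $\M^\star_{\le m}(\cH)$ in terms of shattered trees that is exact for every $\cH$ and $m$?

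\paragraph{Sharp constants.} For fixed $s$, does $\Price(d,s)/d$ converge as $d\to\infty$, and to what? What is the constant in the term $\Theta(\sqrt d)$ of Theorem~\ref{thm:cap}?

\paragraph{Prediction using expert advice.} Our lower bounds use classes built for the purpose. For $n$ experts and $k$ errors, by how much must the cap of an exactly optimal learner exceed the optimal deterministic mistake bound?

\end{document}
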